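\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Lifelong memory in the high-dimensional brain\\[4pt]
\large When uncoupled Hebbian neurons diversify and when they collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron with many synapses can rapidly learn to respond to one stimulus, and it has been argued that ensembles of such neurons need no internal organization to serve as a memory. Yet neurons that share their input and never stop learning may become copies of one another. We study this for identical, noiseless, uncoupled perceptrons with a monotone rectifying transfer function and a threshold-gated Oja rule. They receive a common stream of independent stimuli, uniform on the unit sphere of $\Real^n$. For $3\le n\le5$ we prove that the ensemble collapses onto a single memory at every threshold and learning rate, whereas for each $n\ge6$ some parameters prevent this. For a fixed threshold and large $n$ we find an explicit critical exposure per stimulus, $\tau_c$, of order $\ln n$, and prove that: i) any fixed distance above $\tau_c$, every finite ensemble eventually holds one memory; ii) any fixed distance below it, with exposure bounded away from zero, a large enough ensemble with distinct initial weights holds on average exponentially many memories at all late times; iii) one-shot learning sets in well before $\tau_c$. Far from the transition we obtain the exact asymptotics of the capacity on one side and of its decay on the other. Within the one-shot range, the transition moves by at most a constant for dependent streams whose conditional densities are within a constant factor of uniform.

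\medskip\noindent
\textbf{Keywords:} Concept cells $\cdot$ Hebbian learning $\cdot$ Memory capacity $\cdot$ Synchronization by common noise $\cdot$ Lyapunov exponent
\end{abstract}

\section{Introduction}

Some neurons of the human medial temporal lobe respond to one person or object and to little else \cite{Quiroga}. They can also acquire a new response after very few exposures \cite{Ison}. Tyukin, Gorban, Calvo, Makarova and Makarov \cite{HDB} proposed that both observations follow from the large number of synapses on each cell. They showed that a high-dimensional perceptron can select one stimulus, or a small group, from an exponentially large background, and that a modified Oja rule \cite{Oja} lets it learn by association. They concluded that static and dynamic memories can be explained without assuming any structure in the neuronal ensemble.

The single-neuron part of this theory has since been developed considerably \cite{Review,Grechuk}, and layers of unconnected neurons have been shown to become selective to a fixed list of stimuli \cite{Calvo}. The conclusion about ensembles, however, faces a difficulty that these results do not address. The capacity estimate of \cite{HDB} assigns a different neuron to each stimulus. In a living system stimuli keep arriving and plasticity stays on. Whenever two neurons respond to the same stimulus, both are drawn towards it, and from then on they are more likely to respond together. The classical remedy for such redundancy is lateral inhibition \cite{Malsburg,Foldiak}, which is precisely the kind of structure the theory hopes to do without.

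The mathematics of random dynamical systems suggests that the danger is real. Common noise often synchronizes uncoupled systems. For isotropic Brownian flows this is governed by a Lyapunov exponent that can be computed \cite{LeJan,BH,Raimond,CGS}, and such flows on spheres have recently been used to explain clustering in transformers \cite{ES,Agazzi}. These works concern diffusions, which have infinitesimal steps. Rapid learning consists of rare, large jumps. Moreover, the sign of an exponent does not say how many memories an ensemble holds.

In this work we locate the boundary between collapse and exponential capacity for the model of \cite{HDB}, with stimuli normalized to unit length and neurons that differ only in their initial weights. Collapse is unavoidable in dimensions three to five. In high dimensions, at a fixed threshold, the learning rule itself drives neurons apart, and can do so well enough that the ensemble holds as many memories as if its neurons were independent. The mechanism is compatible with one-shot learning, but fails abruptly when learning becomes too accurate.

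\section{Fundamental problems of maintaining memories}\label{sec:problems}

Consider a layer in which the same axons contact every cell, as in the idealized CA3--CA1 pathway of \cite{HDB}. The cells do not interact. Stimuli arrive one after another without end. A cell that responds to a stimulus adapts to it, so old memories are gradually overwritten, as in palimpsest models \cite{Nadal}. We ask three questions.

\begin{enumerate}
\item \emph{Diversity.} Do the neurons remain different from each other? How many synapses does this require?
\item \emph{Speed.} Can they remain different while learning each stimulus in a single exposure?
\item \emph{Capacity.} How many distinct memories does the ensemble hold after an arbitrarily long time?
\end{enumerate}

\section{Formal statement of the problem}\label{sec:model}

Throughout, $n\ge3$, $\Sph$ is the unit sphere of $\Real^n$, and $\mu$ is the uniform probability measure on $\Sph$. We write $u_+=\max\{u,0\}$, and $\E[X;B]$ for the expectation of $X\one_B$.

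\subsection{Streams of stimuli}

A stream is a random sequence $\bx_1,\bx_2,\ldots$ in $\Sph$. It is \emph{uniform} if its terms are i.i.d.\ with law $\mu$ and independent of the initial weights. These are the information items of \cite{HDB}, which are drawn from the unit ball, rescaled to unit length. The stream is uniform unless stated otherwise.

For $A\ge1$ we call a stream \emph{$A$-regular} if the conditional law of each $\bx_t$, given the initial weights and the earlier stimuli, has a density between $1/A$ and $A$ with respect to $\mu$. Such a stream may be anisotropic and non-stationary, and may react to the state of the neurons.

\subsection{Neurons and their plasticity}

A neuron with weights $\bw$ has potential $y=\langle\bw,\bx\rangle$ and output $f(y-\theta)$, where $\theta\in(0,1)$. We always assume that $f$ vanishes on $(-\infty,0]$, is nondecreasing and twice continuously differentiable on $[0,\infty)$, and has $f'(0+)>0$. Examples are $u_+$ and $\tanh u_+$. The neuron \emph{responds} if $y>\theta$. While $\bx$ is present, the weights follow the rule of \cite{HDB}:
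\begin{equation}\label{eq:rule}
\dot\bw=\alpha\,g(y)\,(\bx-y\bw),\qquad g(y)=y\,f(y-\theta).
\end{equation}
The sphere $\Sph$ is invariant, and we take $\bw\in\Sph$. The rule of \cite{Calvo} with unit order parameter is the case $f(u)=u_+/(u_++\theta)$.

Each stimulus lasts for a time $\Delta T$. Only the product $\tau=\alpha\Delta T>0$ matters, and we call it the \emph{exposure}. Let $\Phi_{\bx}:\Sph\to\Sph$ be the effect of one presentation. An \emph{ensemble} consists of $N<\infty$ neurons with the same $f,\theta,\tau$, evolving by
\[
\bw_j(t)=\Phi_{\bx_t}\bw_j(t-1),\qquad j=1,\dots,N,\quad t=1,2,\ldots
\]
Every neuron responds to a uniform stimulus with the same probability $p$. For fixed $\theta$ this probability is of order $n^{-1/2}(1-\theta^2)^{n/2}$ (Lemma~\ref{lem:caps}). Hence $1/p$, the mean lifetime of a memory in one neuron, is exponentially large in $n$.

\subsection{Memories of an ensemble}

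\begin{definition}
A neuron \emph{holds} the stimulus $\bx_s$ at time $t$ if $\bx_s$ is the last of $\bx_1,\dots,\bx_t$ to which it responded. The number of stimuli held by at least one neuron is denoted by $M_t$.
\end{definition}

A neuron still detects the stimulus it holds, because (\ref{eq:rule}) can only raise its potential to that stimulus.

\begin{definition}
The ensemble \emph{collapses} if all distances $\|\bw_i(t)-\bw_j(t)\|$ tend to zero exponentially fast and, from some time on, all neurons respond to the same stimuli and $M_t=1$.
\end{definition}

\section{Maintenance of memories in high dimensions}\label{sec:results}

\subsection{Collapse or diversity}

Fix $\bw$ and let $\bx$ have law $\mu$. Let $y=\langle\bw,\bx\rangle$ and $Y=\langle\Phi_{\bx}\bw,\bx\rangle$ be the potentials before and after learning. For $\theta<y<1$ put
\begin{equation}\label{eq:br}
b=\sqrt{\frac{1-Y^2}{1-y^2}},\qquad r=\frac{g(Y)}{g(y)},
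\end{equation}
and put $b=r=1$ for $y\le\theta$. Let $\xi$, independent of $y$, be one coordinate of a uniform unit vector in $\Real^{n-1}$. One presentation multiplies an infinitesimal difference of weights by a factor $G$ (Lemma~\ref{lem:one}), where
\begin{equation}\label{eq:G}
G=b\sqrt{1+(r^2-1)\xi^2},\qquad \lambda=\E\ln G .
\end{equation}
As for Brownian flows, the sign of the Lyapunov exponent $\lambda$ decides the global behaviour.

\begin{theorem}\label{th:dich}
Fix $n,f,\theta,\tau$.
\begin{enumerate}
\item If $\lambda<0$, the ensemble collapses almost surely from any initial weights.
\item If $\lambda>0$, there are $k,C>0$ such that any two neurons with distinct initial weights satisfy $\limsup_{t\to\infty}\E\|\bw_1(t)-\bw_2(t)\|^{-k}\le C$. An ensemble containing them collapses with probability zero.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:dich} contains the proof.

\subsection{The critical number of synapses}

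\begin{theorem}\label{th:dim}\
\begin{enumerate}
\item If $3\le n\le5$, then $\lambda<0$ for all $f$, $\theta$ and $\tau$.
\item If $n\ge6$, then for every $f$ and every $\theta$ close enough to $1$, we have $\lambda>0$ for all small enough $\tau$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:dich2} contains the proof.

\begin{remark}
Isotropic Brownian flows of gradient type in Euclidean space change stability at dimension four \cite{LeJan,BH}, which is the dimension of $\Sph$ when $n=5$. Part 2 is a small-step version of this fact. Part 1 holds for steps of any size. It rests on an exact identity for $\lambda$ and on the monotonicity of $f$.
\end{remark}

\subsection{A speed limit for learning}

From now on $f$ and $\theta$ are fixed and $n$ is large. Define
\[
a=\theta(1-\theta^2)f'(0+),\qquad d=f(1-\theta),\qquad
I=\int_\theta^1\Big[\frac1{g(y)(1-y^2)}-\frac1{a(y-\theta)}-\frac1{2d(1-y)}\Big]\mathrm dy .
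\]
The integrand is bounded. The number $a$ is the rate at which the potential leaves the threshold, and $d$ is the rate at which the weights finally approach the stimulus. With $\gamma$ denoting Euler's constant, let
\begin{equation}\label{eq:tau}
\tau_1=\frac{\ln n}{a},\qquad
\tau_c=\Big(\frac1a+\frac1{2d}\Big)\ln\frac{e^{\gamma}n}{1+\theta}+\frac{\ln\theta}{a}+\frac1d\ln\frac{d\theta}{a}+I .
\end{equation}

\begin{theorem}\label{th:speed}\
\begin{enumerate}
\item Let $n\to\infty$ and condition on a response. If $\tau-\tau_1\to\infty$, then $\|\Phi_{\bx}\bw-\bx\|\to0$ in probability. If $\tau-\tau_1\to-\infty$, then $\|\Phi_{\bx}\bw-\bw\|\to0$ in probability.
\item For every $\eta>0$ and all large $n$,
\[
\lambda>0\ \text{ for all }\ 0<\tau\le\tau_c-\eta,\qquad \lambda<0\ \text{ for all }\ \tau\ge\tau_c+\eta .
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:speed} contains the proof.

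Thus one-shot learning begins at $\tau_1$ and collapse at $\tau_c$. The window between them has width $(\ln n)/(2d)+O(1)$. For $f(u)=u_+$ and $\theta=1/2$ we get $\tau_1=\frac83\ln n$ and $\tau_c\approx\frac{11}3\ln n-3.32$.

\begin{remark}\label{rem:mech}
The window has a simple explanation. A responding neuron exceeds its threshold by only about $1/n$. A small difference $R$ between the weights of two neurons changes this excess by about $R/\sqrt n$, that is, by a fraction $R\sqrt n$. One neuron therefore learns slightly ahead of the other. If both end at distance about $\epsilon$ from the stimulus, their new distance is about $\epsilon\sqrt n\,R$. Neurons separate as long as they learn with an error larger than $n^{-1/2}$, and in high dimensions such an error can be very small.
\end{remark}

\subsection{Lifelong memory capacity}

A positive exponent only keeps neurons from coinciding. Our main result shows that it also keeps them far enough apart to hold exponentially many memories, right up to $\tau_c$.

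\begin{theorem}\label{th:cap}
Fix $f$, $\theta$ and $\eta>0$.
\begin{enumerate}
\item There is a constant $C$ such that, for all large $n$, all $N$ and all pairwise distinct initial weights,
\begin{align*}
\liminf_{t\to\infty}\E M_t&\ge\frac{N}{1+CNp}&&\text{if }\ \eta\le\tau\le\tau_c-\eta,\\
\lim_{t\to\infty}M_t&=1\ \text{ almost surely}&&\text{if }\ \tau\ge\tau_c+\eta .
\end{align*}
\item Let $n\to\infty$ with $Np\to\nu\in(0,\infty)$, $\tau\ge\eta$ and $\tau_c-\tau\to\infty$. Put
\[
\mathcal K(u)=\int_0^u\big(1-\exp(-\nu e^{-v})\big)\,\mathrm dv .
\]
If the initial weights are i.i.d.\ with any law without atoms, then
\[
\lim_{n\to\infty}\limsup_{t\to\infty}|p\,\E M_t-\mathcal K(\infty)|=0 .
\]
If that law is $\mu$, then $\sup_t|p\,\E M_t-\mathcal K(pt)|\to0$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:cap} contains the proof. For $N\ge1/p$, the long-run capacity therefore falls from at least a constant times $\sqrt n\,(1-\theta^2)^{-n/2}$ to one, across an interval of exposures whose length tends to zero.

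\begin{remark}
If the neurons responded independently of each other, the mean number of distinct last response times would be $\sum_{j<t}[1-(1-p(1-p)^j)^N]$. This has the same asymptotics as in part 2. To first order, the shared input costs nothing. At late times this is so even if all neurons start in an arbitrarily small ball.
\end{remark}

Inside the one-shot window these memories are carried by concept cells, and they can be associations of several items.

\begin{corollary}\label{cor:concept}
In part 2 of Theorem~\ref{th:cap}, suppose also that $\tau-\tau_1\to\infty$, and fix $D>0$. The conclusions remain true if $M_t$ counts only the stimuli held by a neuron whose weights lie within distance $D$ of them.

Suppose further that each stimulus is the normalized sum of $m$ independent items with law $\mu$, where $m<\theta^{-2}$ is fixed. Then we may also require this neuron to detect each of the $m$ items separately.
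\end{corollary}

Collapse is a statement about $t\to\infty$. The next theorem shows that well above $\tau_c$ the loss is already felt on the time scale $1/p$ on which memories are formed.

\begin{theorem}\label{th:decay}
Fix $f,\theta$ and $u>0$. Let $n\to\infty$ with $Np\to\nu\in(0,\infty)$ and $\tau-\tau_c\to\infty$, and let the initial weights be i.i.d.\ with law $\mu$. Then
\[
p\,\E M_{\lfloor u/p\rfloor}\to z(u)-\nu e^{-u},\qquad\text{where}\quad z'=1-z-e^{-z},\quad z(0)=\nu .
\]
As $u\to\infty$ this limit is asymptotic to $2/u$, whatever the value of $\nu$.
\end{theorem}
Appendix~\ref{app:decay} contains the proof.

\subsection{Non-uniform and dependent streams}

In the one-shot range the transition requires neither symmetry nor independence of the stimuli.

\begin{theorem}\label{th:robust}
Fix $f$, $\theta$ and $A\ge1$. There are $L,c>0$ such that the following holds for all large $n$, every $A$-regular stream, all $N$ and all pairwise distinct initial weights.
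\begin{enumerate}
\item If $\tau_1+L\le\tau\le\tau_c-L$, then $\liminf_{t\to\infty}\E M_t\ge N/(1+Ne^{-cn})$.
\item If $\tau\ge\tau_c+L$, then the ensemble collapses almost surely.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:robust} contains the proof.

\section{Discussion}

Our results confirm the thesis of \cite{HDB}, that an ensemble needs no structure, and also mark its limits. Below $\tau_c$, sensitivity to the weights prevents redundancy, the task usually given to lateral inhibition. The limit of complete learning, in which each responding neuron aligns exactly with the stimulus, lies on the wrong side of the transition. That limit is harmless in the analysis of a single learning episode \cite{HDB,Calvo}. Applied to every stimulus of an unending stream, it makes the number of memories decay, and adding neurons does not change the leading term of the decay.

The capacity here differs from the classical perceptron capacity, which asks whether suitable weights exist. No one chooses the weights in Theorem~\ref{th:cap}. The rule must itself keep the probability of a joint response near $p^2$, the value for independent neurons. Since $p$ is exponentially small, this calls for control of very rare encounters, uniformly in time, which is the main technical step.

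Several of our tools are standard. The use of small powers of the distance in Theorem~\ref{th:dich} follows the theory of stochastic flows \cite{BS}. The coupling in Lemma~\ref{lem:mix} is an instance of positive coarse Ricci curvature \cite{Ollivier}. Theorem~\ref{th:decay} uses local weak convergence \cite{AS}, and its idealized dynamics resembles the coalescing lineages of the spatial $\Lambda$-Fleming--Viot process \cite{BEV}.

The model has clear limitations. The neurons share $f,\theta,\tau$ and have no private noise; heterogeneity or noise would prevent exact collapse, and we have not estimated how much capacity they restore. The threshold is fixed as $n$ grows, so responses are exponentially rare. We do not treat streams concentrated near low-dimensional sets, the immediate vicinity of $\tau_c$, or the capacity as $\tau\to0$.

\section{Conclusion}

For the model of Sect.~\ref{sec:model} with a uniform stream, the questions of Sect.~\ref{sec:problems} have the following answers. Diversity first becomes possible at six synapses. In high dimensions it is compatible with one-shot learning for exposures between $\tau_1$ and $\tau_c$. Well inside this window an uncoupled ensemble of size proportional to $1/p$ maintains, at all late times, as many concept cells for distinct stimuli as independent neurons would. Beyond $\tau_c$ it ends with one memory.

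\appendix

\section{Dynamics of the weights during one presentation}

The letters $c,C$ denote positive constants that may change from line to line. They depend on $f$, $\theta$ and the fixed parameters of the statement at hand, but not on $n$ or $\tau$ unless we say so. We write $u\asymp v$ for $cv\le u\le Cv$. Put
\[
Z=n(y-\theta)_+,\quad \omega=\frac{e^{a\tau}}n,\quad \bar\omega=\min\{1,\omega\},\quad
\kappa=\frac da,\quad \epsilon=\min\{1,\omega^{-\kappa}\},\quad \Gamma=\epsilon\sqrt n .
\]
Then $\omega=e^{a(\tau-\tau_1)}\ge1/n$, and $\omega^{-\kappa}\sqrt n$ is a constant multiple of $e^{d(\tau_c-\tau)}$. Let $\delta\in[0,\pi/2)$ be the angle between $\bw$ and $\Phi_{\bx}\bw$, and let $\chi=Y-by$. All of $Y,b,r,\delta,\chi$ are functions of $y$.

\begin{lemma}\label{lem:one}
We have $\Phi_{\bx}\bw=b\bw+\chi\bx$. For $\theta<y<1$ the following hold.
\begin{enumerate}
\item The derivative of $\Phi_{\bx}$ stretches the direction towards $\bx$ by $rb$ and the orthogonal directions by $b$, and preserves their orthogonality. Moreover $r\ge1$ and
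\begin{equation}\label{eq:chi}
\chi'(y)=\frac{b\,(r\cos\delta-1)}{1-y^2}\ge0 .
\end{equation}
\item $Y-\theta\asymp\min\{1,\omega Z\}$, \ $b\asymp\min\{1,(\omega Z)^{-\kappa}\}$, \ and \ $r\asymp n\min\{\omega,1/Z\}$. Also
\[
b\ge c\,\epsilon(1+Z)^{-\kappa},\qquad \ln(1/b)\le C\ln(1+\omega Z),\qquad (1-b)+\chi\le C\omega Z .
\]
If $Y\le(1+\theta)/2$, then $r\ge e^{c\tau}$ and $Y-\theta\ge e^{c\tau}(y-\theta)$.
\item If $n,\omega\to\infty$, then $Y\to1$ and
\[
\omega^\kappa b\to\Big(\frac{1-\theta}{Z}\Big)^{\kappa}\sqrt{\frac2{1+\theta}}\;e^{dI},\qquad
\frac rn\to\frac{\kappa(1-\theta^2)}{Z},
\]
uniformly for $Z$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The weights move along the great circle towards $\bx$, and $Y=y(\tau)$ for the solution of $\dot y=g(y)(1-y^2)$. The component orthogonal to $\bx$ is multiplied by $b$. Since the equation is autonomous,
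\[
Y'(y)=\frac{g(Y)(1-Y^2)}{g(y)(1-y^2)}=rb^2 .
\]
So the derivative of $\arccos Y$ with respect to $\arccos y$ is $rb$. Next, $b'=b(y-rY)/(1-y^2)$ and $\cos\delta=yY+b(1-y^2)$, which gives the formula in (\ref{eq:chi}). Monotonicity of $f$ gives $r\ge Y/y\ge1$. Finally $y=\cos(\arccos Y+\delta)\le Y\cos\delta$, so $r\cos\delta\ge1$.

2. Let $h$ be a primitive of the integrand of $I$. Separating variables gives
\begin{equation}\label{eq:exact}
\ln b=\kappa\ln\frac{Y-\theta}{\omega Z}+\frac12\ln\frac{1+Y}{1+y}+d\,[h(Y)-h(y)] .
\end{equation}
If $Y\le(1+\theta)/2$, then $\ln(1/b)\le C(Y-y)$, so $b\asymp1$ and $\omega Z\asymp Y-\theta\le1$. Otherwise $Y-\theta\asymp1$ and $b\asymp(\omega Z)^{-\kappa}$, and $\omega Z\ge c$ because $b\le1$. Together with $g(u)\asymp u-\theta$ on $[\theta,1]$ and $\chi=(Y-y)+(1-b)y$, this proves all but the last sentence. That sentence follows from $\frac{\mathrm d}{\mathrm ds}\ln g(y(s))=g'(y)(1-y^2)\ge c$ and $\dot y\ge c(y-\theta)$ on $(\theta,(1+\theta)/2]$.

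3. Here $y\to\theta$, and $b\to0$ by part 2, so $Y\to1$. Use (\ref{eq:exact}) and $g(y)\sim\theta f'(0+)Z/n$.
\end{proof}

Now present one stimulus to two neurons, and index their quantities by $1$ and $2$. Let $R>0$ and $R^+$ be their distances before and after. Put $\varrho=R\sqrt n$ and $q=\langle\bw_1,\bw_2\rangle=1-R^2/2$. Let $B$ be the event that both respond and $S$ the event that exactly one does. For a uniform stimulus write $J(R)=\Prob(B)$, so that $\Prob(S)=2(p-J(R))$. Along a stream we write $R_t$ for the distance at time $t$ and $B_t$ for a joint response to $\bx_t$.

We may realize $\xi$, independent of $y_1$, so that
\begin{equation}\label{eq:pair}
y_2=qy_1+\sqrt{1-q^2}\sqrt{1-y_1^2}\;\xi,\qquad
\langle\Phi_{\bx}\bw_1,\bw_2\rangle=q\cos\delta_1+\sqrt{1-q^2}\,\sin\delta_1\;\xi .
\end{equation}

\begin{lemma}\label{lem:two}
We have $(R^+/R)^2\ge(1+X)^2+W$, where
\[
1+X=\frac{b_1+b_2}2+\frac{(\chi_1-\chi_2)(y_1-y_2)}{R^2},\qquad
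W=\frac{(\chi_1-\chi_2)^2}{R^2}(1-y_1^2)(1-\xi^2).
\]
In particular $R^+\ge(b_1+b_2)R/2$. If $y_1>\theta\ge y_2$, then $R^+\ge\max\{R/2,\,Y_1-\theta\}$. If $y_1\ge y_2>\theta$, the angle between the new weights is at least $(\arccos y_2-\arccos y_1)\min_{[y_2,y_1]}rb$.
\end{lemma}

\begin{proof}
The new difference is $b_1\bw_1-b_2\bw_2+(\chi_1-\chi_2)\bx$. Its component along $\bw_1-\bw_2$ is $(1+X)R$, and its component orthogonal to the plane of $\bw_1,\bw_2$ has length $R\sqrt W$. The second term of $1+X$ is nonnegative by (\ref{eq:chi}). If only the first neuron responds, then $b_2=1$ and the component along $\bx$ is $Y_1-y_2$. Finally, the new angle is at least $|\arccos Y_1-\arccos Y_2|$, and Lemma~\ref{lem:one} applies.
\end{proof}

\section{Proof of Theorem \ref{th:dich}}\label{app:dich}

In this appendix constants may depend on $n$ and $\tau$. The vector field in (\ref{eq:rule}) is Lipschitz, so $G_R=R^+/R$ lies in $[1/C,C]$. For a uniform stimulus its law depends only on $R$. By Lemma~\ref{lem:one} it converges to the law of $G$ as $R\to0$. Part 1 is the case $A=1$ of the next lemma.

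\begin{lemma}\label{lem:collapse}
Let $\psi(v)=\max\{Av,v/A\}$. If $\E\psi(\ln G)<0$, then the ensemble collapses almost surely under every $A$-regular stream.
\end{lemma}

\begin{proof}
It suffices to consider two neurons. For small $k>0$ we have $\E\psi(G^k-1)=k\,\E\psi(\ln G)+O(k^2)<0$. Hence there is $R_*>0$ with $\E\psi(G_R^k-1)\le-c$ for $R\le R_*$. Under any density between $1/A$ and $A$, the mean of $G_R^k$ is then at most $1-c$. So $(1-c)^{-t}R_t^k$, stopped when $R_t$ exceeds $R_*$, is a supermartingale. From any distance at most $R'=2^{-1/k}R_*$, with probability at least $1/2$ the distance never exceeds $R_*$, and it then decays exponentially.

For any pair, a stimulus on a shortest arc from $\bw_1$ to $\bw_2$, close to $\bw_1$, strictly reduces the distance. By continuity and compactness, from every $R\in[R',2]$ the distance drops by at least $c$ with probability at least $c$. Thus every exit from $(0,R_*]$ is followed by a return to $(0,R']$, and exponential decay occurs almost surely.

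The conditional probability that exactly one neuron responds is at most $2A(p-J(R_t))\le CR_t$, by (\ref{eq:J}). The conditional Borel--Cantelli lemma shows that this happens finitely often, and that each neuron responds infinitely often.
\end{proof}

For part 2, choose $k>0$ with $\E G^{-k}<1$. Then $\E G_R^{-k}\le1-c$ for small $R$, so $\E R_{t+1}^{-k}\le(1-c)\E R_t^{-k}+C$. This gives the bound, and Fatou's lemma gives $\Prob(R_t\to0)=0$. \qed

\section{Proof of Theorem \ref{th:dim}}\label{app:dich2}

Let $\Psi(r)=\frac12\E_\xi\ln(1+(r^2-1)\xi^2)$, so that $\lambda=\E[\ln b+\Psi(r)]$. Put
\[
\sigma=\operatorname{artanh}Y-\operatorname{artanh}y=\int_0^\tau g(y(s))\,\mathrm ds .
\]
This is a bounded continuous function of $y$, with $\sigma'=(r-1)/(1-y^2)$ and $1/b=\cosh\sigma+y\sinh\sigma$. The density of $y$ is proportional to $(1-y^2)^{(n-3)/2}$, so integration by parts gives $\E(r-1)=(n-1)\E[y\sigma]$. Therefore
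\begin{equation}\label{eq:identity}
\lambda=\E\Big[\Psi(r)-\frac{r-1}{n-1}\Big]-\E H,\qquad H=\ln(\cosh\sigma+y\sinh\sigma)-y\sigma .
\end{equation}
For fixed $y$, the function $H$ and its first derivative vanish at $\sigma=0$, and its second derivative lies in $(0,1]$. So $0<H\le\sigma^2/2$ when $\theta<y<1$.

\medskip\noindent
1. The variable $\xi^2$ has law $\mathrm{Beta}(\frac12,\frac{n-2}2)$ and mean $1/(n-1)$. Hence
\[
(n-1)\Psi'(r)=\E\frac{r}{1+(r^2-1)U},\qquad U\sim\mathrm{Beta}\Big(\frac32,\frac{n-2}2\Big).
\]
The law of $U$ decreases stochastically with $n$, so for $r\ge1$ this expectation increases with $n$. For $n=5$ the variable $2U-1$ has the semicircle law on $[-1,1]$, for which
\[
\E\frac1{s+t(2U-1)}=\frac2{s+\sqrt{s^2-t^2}}\qquad(s>|t|).
\]
Taking $s=(r^2+1)/2$ and $t=(r^2-1)/2$ gives $(n-1)\Psi'(r)\le4r/(1+r)^2\le1$ for $3\le n\le5$ and $r\ge1$. As $\Psi(1)=0$, the first term of (\ref{eq:identity}) is nonpositive, and $\lambda<0$.

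\medskip\noindent
2. We have
\begin{equation}\label{eq:Psi2}
\Psi''(r)=\E_\xi\frac{\xi^2\,(1-(r^2+1)\xi^2)}{(1+(r^2-1)\xi^2)^2},\qquad
\Psi'(1)=\frac1{n-1},\qquad \Psi''(1)=\frac{n-5}{n^2-1}.
\end{equation}
Uniformly in $y>\theta$, $r-1=\tau g'(y)(1-y^2)+O(\tau^2)$ and $\sigma=\tau g(y)+O(\tau^2)$. So (\ref{eq:identity}) yields
\[
\lambda=\frac{\tau^2}2\,\E\Big[\frac{n-5}{n^2-1}\,g'(y)^2(1-y^2)^2-g(y)^2(1-y^2)\,;\ y>\theta\Big]+O(\tau^3).
\]
Fix $n\ge6$ and let $\theta\to1$. Then $g'\to f'(0+)$ uniformly on $(\theta,1]$. The positive term has order exactly $p(1-\theta)^2$, and the negative term is $O(p(1-\theta)^3)$. \qed

\section{Proof of Theorem \ref{th:speed}}\label{app:speed}

All expectations in this appendix are conditional on $y>\theta$, and the law of $Z$ is described in Lemma~\ref{lem:caps}. Part 1 follows from Lemma~\ref{lem:one}, since $\|\Phi_{\bx}\bw-\bx\|\le2b$ and $\|\Phi_{\bx}\bw-\bw\|\le C\omega Z$. For part 2 we fix a large constant $K$ and distinguish three ranges.

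\medskip\noindent\emph{Range $\omega\ge\ln n$.} Here
\[
\frac G\Gamma=\omega^\kappa b\,\sqrt{\frac{1-\xi^2}n+\Big(\frac rn\Big)^2n\xi^2}.
\]
By Lemma~\ref{lem:one}(2),
\begin{equation}\label{eq:dom}
|\ln(G/\Gamma)|\le C\big(1+|\ln Z|+\big|\ln|\sqrt n\,\xi|\big|\big),
\end{equation}
and the right side is uniformly integrable. By Lemma~\ref{lem:one}(3), along any sequence in this range both $G/\Gamma$ and $rb|\xi|/\Gamma$ converge in law to
\begin{equation}\label{eq:limit}
\kappa(1-\theta^2)(1-\theta)^\kappa\sqrt{\frac2{1+\theta}}\;e^{dI}\,Z_\infty^{-1-\kappa}\,|\mathcal N| .
\end{equation}
Here $Z_\infty$ is exponential with mean $(1-\theta^2)/\theta$, and $\mathcal N$ is an independent standard normal variable. Substitute $\E\ln Z_\infty=\ln\frac{1-\theta^2}\theta-\gamma$, $\E\ln|\mathcal N|=-(\gamma+\ln2)/2$ and $\ln\Gamma=(\kappa+\frac12)\ln n-d\tau$. Uniformly in the range, we get
\begin{equation}\label{eq:lambda}
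\frac\lambda p=\Big(\kappa+\frac12\Big)\ln\frac{e^\gamma n}{1+\theta}+\kappa\ln\theta+\ln(\kappa\theta)+dI-d\tau+o(1)=d\,(\tau_c-\tau)+o(1).
\end{equation}
For large $n$ the range contains every $\tau\ge\tau_c-\eta$. It remains to show that $\lambda>0$ in the other two ranges.

\medskip\noindent\emph{Range $K/n\le\omega\le\ln n$.} The event $\{Z\le1,\ n\xi^2\ge1\}$ has probability at least $c$. On it $r\ge cn\bar\omega\ge2$, if $K$ and $n$ are large. Since $r\ge1$ always, Lemma~\ref{lem:one}(2) gives
\[
\lambda/p\ge c\ln(1+n\bar\omega^2)-C\ln(1+\omega),
\]
with $c,C$ independent of $K$. For $\omega\le n^{-1/2}$ this is at least $(cK-C)\omega>0$. For $n^{-1/2}\le\omega\le n^{-1/4}$ it is at least $c-o(1)$. For larger $\omega$ it is at least $c\ln n-C\ln\ln n$.

\medskip\noindent\emph{Range $\omega\le K/n$.} Now $r\le C$, and $\Psi''\ge1/(2n)$ on $[1,C]$ by (\ref{eq:Psi2}). Also $r-1\ge c\tau$ when $Z\le1$, and $\sigma\le C\tau(Y-\theta)\le C\tau Z/n$. By (\ref{eq:identity}), $\lambda/p\ge c\tau^2/n-C\tau^2/n^2>0$. \qed

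\section{Proofs of Theorem \ref{th:cap} and Corollary \ref{cor:concept}}\label{app:cap}

The statement for $\tau\ge\tau_c+\eta$ follows from Theorems~\ref{th:dich} and~\ref{th:speed}. Let $\eta\le\tau\le\tau_c-\eta$. Take two neurons with distinct initial weights, let $P$ be the transition operator of $R_t$, and put
\[
\beta=\limsup_{t\to\infty}\Prob(B_t)=\limsup_{t\to\infty}\E J(R_t).
\]
We shall show that $\beta=O(p^2)$. The first lemma says that the pair differs from an independent pair only through its joint responses. The second says that close pairs separate quickly.

\begin{lemma}\label{lem:mix}
Let $F$ be $\ell$-Lipschitz on $[0,2]$, and let $\bar F$ be its mean at the distance between two independent uniform points. For large $n$ and $\tau\ge\eta$,
\[
\limsup_{t\to\infty}\E F(R_t)\le\bar F+\frac{C\ell\beta}{p\,\bar\omega^2}.
\]
\end{lemma}

\begin{proof}
Regard $F$ as a function of $(\bw_1,\bw_2)$, and define
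\[
\tilde PF=\E\big[F(\Phi_{\bx}\bw_1,\bw_2)+F(\bw_1,\Phi_{\bx}\bw_2)-F(\bw_1,\bw_2)\big].
\]
This is the Markov operator that moves the first neuron with probability $p$, the second with probability $p$, and neither otherwise. It preserves $\mu\otimes\mu$ and the class of functions of $R$. Outside $B$ the bracket equals $F(\Phi_{\bx}\bw_1,\Phi_{\bx}\bw_2)$. Hence $|(P-\tilde P)F|\le2J\operatorname{osc}F$, where $\operatorname{osc}=\sup-\inf$.

On functions of $R$, the operator $\tilde P$ acts as if only the first neuron moved, with probability $2p$. Let $\bz$ be the result of a move from $\bw$, and let $O$ be the rotation in the plane of $\bw,\tilde\bw$ that takes $\bw$ to $\tilde\bw$. Then $O\bz$ is distributed as the result of a move from $\tilde\bw$, and
\[
\E\|O\bz-\bz\|^2=\|\tilde\bw-\bw\|^2\;\E\Big[\cos^2\delta+\frac{\sin^2\delta}{n-1}\ \Big|\ y>\theta\Big].
\]
For $1\le Z\le2$, Lemma~\ref{lem:one}(2) and $\tau\ge\eta$ give $\delta\ge Y-y\ge c(Y-\theta)\ge c\bar\omega$. So $\tilde P$ multiplies the Lipschitz constant in $\bw_1$ by at most $1-cp\bar\omega^2$. It follows that $\operatorname{osc}\tilde P^jF\le2\ell(1-cp\bar\omega^2)^j$ and $\tilde P^jF\to\bar F$. Insert these bounds in
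\[
P^tF=\tilde P^tF+\sum_{j<t}P^{t-1-j}(P-\tilde P)\tilde P^jF.\qedhere
\]
\end{proof}

Every sequence $\tau=\tau(n)\in[\eta,\tau_c-\eta]$ has a subsequence of one of three types, so it suffices to treat these:
\[
\text{(a) }\omega\to0;\qquad
\text{(b) }\inf\omega>0\text{ and }\tau_c-\tau\to\infty;\qquad
\text{(c) }\tau_c-\tau\to s\in(0,\infty).
\]
In (a) and (b), $\Gamma\to\infty$. In (c), $\Gamma\asymp1$ and $\omega\to\infty$. Constants may now depend on the sequence.

\begin{lemma}\label{lem:drift}
In each case, for every small enough fixed $R_*>0$ and all large $n$, there are $V:(0,2]\to[0,\infty)$ and $\Delta\in(0,1]$ such that $J\one_{R\le R_*}\le CpV$ and
\begin{equation}\label{eq:drift}
PV\le(1-\Delta p)V+\Delta\big[e_nJ\one_{R>R_*}+o(1)\,p\,\bar\omega^2\one_{R\le2R_*}\big].
\end{equation}
Here $e_n=o(1)$ in cases (a) and (b), and $e_n=O(1)$ in case (c).
\end{lemma}

\begin{proof}
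For each $V$ below, the bound on $J$ follows from Lemma~\ref{lem:caps}. We use estimates (\ref{eq:E1})--(\ref{eq:E3}) of Lemma~\ref{lem:neg}, and the fact that the probability of no response is $1-2p+J\le1-p$.

\medskip\noindent\emph{Case (a).} Take $V=\varrho^{-10}\one_{R\le R_*}$ and $\Delta=\omega^2$. For $R>R_*$, (\ref{eq:E1}) and Lemma~\ref{lem:two} give $PV\le Cn^{-5}(J+p\one_{R\le2R_*})$. This suffices because $\omega\ge1/n$. For $R\le R_*$ we prove that
\begin{equation}\label{eq:slow}
\E(R^+/R)^{-10}\le1-p\,\omega^2,
\end{equation}
using constants independent of $R_*$.

First, (\ref{eq:chi}) gives $\chi'\le(r-1)/(1-y^2)\le Cn\omega$ for all $y>\theta$. Here we use $r\le Cn\omega$ if $y\le(1+\theta)/2$, and $r-1\le C(1-y)$ otherwise. For $0<Z\le2$ we have $b\to1$, $\delta\to0$ and $r\ge\max\{1+c,cn\omega\}$, so $\chi'\ge cn\omega$ there.

Let $X,W$ be as in Lemma~\ref{lem:two}. By symmetry $\E\Phi_{\bx}\bw=(\E\cos\delta)\bw$. Hence
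\[
\E X=\E(\cos\delta-1)=-\tfrac12\E\|\Phi_{\bx}\bw-\bw\|^2\ge-Cp\,\omega^2 .
\]
Suppose $y_1>\theta$ and $y_1\ge y_2$. By (\ref{eq:pair}), $y_1-y_2\le R^2+R|\xi|$. Bound $\chi_1-\chi_2$ by $C\omega Z_1$ if $|\xi|\le R$, and by $Cn\omega(y_1-y_2)$ otherwise. This gives
\[
|X|\le C\omega(Z_1+n\xi^2),\qquad 1+X\ge b_1/2\ge c(1+Z_1)^{-\kappa}.
\]
The case with the indices exchanged is symmetric, and $X=0$ if neither neuron responds. Taylor's inequality $(1+X)^{-10}\le1-10X+55X^2\min\{1,1+X\}^{-12}$ now yields $\E(1+X)^{-10}\le1+Cp\,\omega^2$.

The event $\{1\le Z_1\le2,\ -2\le\sqrt n\,\xi\le-1\}$ has probability at least $cp$. On it $X=O(\omega)$ and $y_1-y_2\ge cR/\sqrt n$, so $\chi_1-\chi_2\ge c\omega\min\{1,\varrho\}$. Thus $W\ge c\omega^2\min\{R^{-2},n\}\ge c\omega^2/R_*^2$ on this event, for large $n$. Since $\omega\to0$, we conclude that
\[
\E(R^+/R)^{-10}\le\E\big((1+X)^2+W\big)^{-5}\le1+Cp\,\omega^2-cp\,\omega^2/R_*^2 .
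\]
This proves (\ref{eq:slow}) if $R_*$ is small.

\medskip\noindent\emph{Case (b).} Take $V=\varrho^{-1/2}\one_{R\le R_*}$ and $\Delta=1/2$. For $R\le R_*$, (\ref{eq:E2}) and (\ref{eq:E3}) give
\[
PV\le(1-p+Cp\,\Gamma^{-1/2}+CpR_*)V\le(1-p/2)V,
\]
with $C$ independent of $R_*$. For $R>R_*$, (\ref{eq:E1}) and Lemma~\ref{lem:two} give $PV\le C\Gamma^{-1/2}J+Cpn^{-1/4}\one_{R\le2R_*}$.

\medskip\noindent\emph{Case (c).} We claim that there are $k\in(0,1/4]$ and $\varrho_0>0$ such that, for large $n$,
\begin{equation}\label{eq:crit}
\E[(R^+/R)^{-k};B]\le(1-c)p\qquad\text{whenever }\varrho\le\varrho_0 .
\end{equation}
It is enough to check this along sequences with $\varrho\to0$. Condition on $y_1>\theta$. By (\ref{eq:pair}), $n(y_2-y_1)\to0$ and $|\arccos y_2-\arccos y_1|/(R|\xi|)\to1$ in probability. So $B$ has conditional probability tending to one, and Lemmas~\ref{lem:two} and~\ref{lem:one}(3) give $R^+/R\ge(1-o(1))\,r_1b_1|\xi|$ in probability.

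By (\ref{eq:limit}) and (\ref{eq:lambda}), $\ln(r_1b_1|\xi|)$ converges in law to a variable $\Lambda$ with $\E\Lambda=ds>0$ and finite exponential moments near zero. Choose $k\le1/4$ with $\E e^{-k\Lambda}<1$. Estimate (\ref{eq:E2}) with exponent $1/2$ supplies uniform integrability, and (\ref{eq:crit}) follows.

Let $V_1=\varrho^{-k}\one_{R\le R_*}$, $V_2=\one_{R\le R_*}$ and $V=V_1+LV_2$, with $L$ a large constant. By (\ref{eq:E3}), $\Prob(S,R^+\le R_*)=o(p)$.
\begin{itemize}
\item If $\varrho\le\varrho_0$, then $PV_1\le(1-cp)V_1$ by (\ref{eq:crit}). Also $PV_2\le V_2$ and $V\le CV_1$.
\item If $\varrho>\varrho_0$ and $R\le R_*$, then $PV_1\le V_1+Cp$ by (\ref{eq:E2}). Also $PV_2\le1-cp$, because $\Prob(S)\ge cp$, and $V$ is bounded.
\end{itemize}
For large $L$ we therefore have $PV\le(1-\Delta p)V$ on $R\le R_*$, with $\Delta$ a positive constant. For $R>R_*$, (\ref{eq:E1}) and (\ref{eq:E3}) give $PV\le CJ+o(p)\one_{R\le2R_*}$.
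\end{proof}

\noindent\emph{Proof of part 1.} Fix $R_*$ as in Lemma~\ref{lem:drift}, with $3R_*\le\sqrt{2-2\theta}$. Put
\[
\beta'=\limsup_t\E[J(R_t);R_t>R_*],\qquad \mathcal V=\limsup_t\E V(R_t).
\]
Apply Lemma~\ref{lem:mix} to $F=\min\{J,J(R_*)\}$. Here $\bar F\le\bar J=p^2$ and $\ell\le pe^{-cn}$. Since $\bar\omega\ge1/n$,
\[
\beta'\le p^2+o(1)\beta .
\]
Apply it also to a piecewise linear function equal to $1$ on $[0,2R_*]$ and to $0$ beyond $3R_*$. Here $\bar F\le p$, so $\limsup_t\Prob(R_t\le2R_*)\le p+C\beta/(p\bar\omega^2)$. Iterating (\ref{eq:drift}) then gives
\[
p\mathcal V\le e_n\beta'+o(1)(p^2+\beta).
\]
Finally $\beta\le\beta'+Cp\mathcal V$. The last three inequalities imply
\begin{equation}\label{eq:beta}
\beta\le(1+Ce_n+o(1))\,p^2,\qquad \mathcal V\le(e_n+o(1))\,p,
\end{equation}
uniformly in the initial pair. Part 1 follows from Lemma~\ref{lem:count}. \qed

\medskip\noindent\emph{Proof of part 2.} Only cases (a) and (b) occur, so $\beta\le(1+o(1))p^2$ and $\mathcal V=o(p)$. Split according to whether $R_{t-1}\le R_*$. If it is not, use $J(R)\le Cp\varrho^{-1/2}$ and (\ref{eq:E1}). This gives
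\begin{equation}\label{eq:second}
\limsup_t\E[J(R_t);B_t]\le Cp^2\mathcal V+Cp\,\Gamma^{-1/2}\beta'=o(p^3).
\end{equation}
By the reverse Fatou lemma, this and the bound on $\beta$ also hold for i.i.d.\ initial weights without atoms.

Let $\pi_{t,j}$ be the conditional probability, given the stream, that one specified neuron holds $\bx_{t-j}$ at time $t$. Given the stream the neurons are i.i.d., so
\begin{gather*}
\E M_t=\sum_{j<t}\E\big[1-(1-\pi_{t,j})^N\big],\qquad \E\pi_{t,j}=p(1-p)^j,\\
\E\pi_{t,j}^2=\E\big[(1-2p+J(R_{t-j}))^j;B_{t-j}\big].
\end{gather*}
Fix $L>0$. Since $(1-2p+J)^j\le(1-p)^{2j}+jJ$, estimates (\ref{eq:beta}) and (\ref{eq:second}) give $\limsup_t\operatorname{Var}\pi_{t,j}=o(p^2)$, uniformly in $j\le L/p$. For these $j$ and large $t$, the $j$th term of the sum is thus $1-\exp(-\nu e^{-pj})+o(1)$. The other terms add up to at most $Ne^{-L}$. Letting $t$, $n$ and $L$ tend to infinity in turn proves the first claim.

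If the initial law is $\mu$, then $\bw_1(1)$ also has law $\mu$. Averaging $\pi_{t+1,j}$ over $\bx_1$ therefore gives a copy of $\pi_{t,j}$, for $j<t$. By Jensen's inequality $\operatorname{Var}\pi_{t,j}$ is nondecreasing in $t$. The variance bound then holds at all times, and the second claim follows in the same way. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:concept}.} Call a response poor if the new weights fail the stated requirement. By Theorem~\ref{th:speed}(1), a response ends farther than $D$ from the stimulus with conditional probability $o(1)$, for every fixed $D$. The inner products of the $m$ items with their normalized sum tend to $m^{-1/2}>\theta$ in probability, and by rotational invariance they are independent of that sum. So in both settings a poor response has probability $o(p)$ per step. At any time, the last response of a given neuron was poor with probability at most $\sum_jo(p)(1-p)^j=o(1)$. The count thus changes by $o(N)=o(1/p)$ in expectation. \qed

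\section{Proof of Theorem \ref{th:decay}}\label{app:decay}

Let $t=\lfloor u/p\rfloor$, and note that $\Gamma\to0$. Compare each neuron with an ideal copy that has the same initial weights and jumps exactly to every stimulus to which it responds. Until their responses first differ, their distance is zero or at most $2b\le C\epsilon Z^{-\kappa}$, where $Z$ refers to the last response of the true neuron. By Lemma~\ref{lem:caps}, the first difference occurs at a given step with probability at most
\[
Cp\,\E[\min\{1,\Gamma Z^{-\kappa}\}\mid y>\theta]=o(p).
\]
So on average only $o(N)$ neurons differ from their copies by time $t$. It suffices to study the ideal ensemble.

The initial weights and the stimuli are $N+t$ independent uniform points. Give the initial weights the date $0$ and $\bx_s$ the date $ps$. Join two points if their inner product exceeds $\theta$. An ideal neuron at a vertex moves next to the earliest of its later neighbours. A stimulus is therefore \emph{visited} if and only if it is the earliest later neighbour of an initial weight or of a visited stimulus. It is held at time $t$ if and only if it is visited and has no later neighbour.

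Explore the graph breadth first from a uniformly chosen stimulus, for a bounded number of steps. The unexplored points are independent and uniform outside the caps already searched. With probability $1-o(1)$, a newly found point has inner product at most $(1+\theta)/2$ with its parent, because the corresponding smaller cap has measure $o(p)$. Two caps whose centres are separated in this way overlap in measure $o(p)$, by Lemma~\ref{lem:caps}. By induction, with probability $1-o(1)$ all points found are so separated and no cycle appears. Hence neighbourhoods of any fixed depth converge to those of a Galton--Watson tree. In this tree the dates of the children of each vertex form a Poisson process with an atom of mass $\nu$ at $0$ and unit density on $(0,u]$.

Whether the root is held is determined by its neighbourhood of depth $L+1$, unless a path of length $L$ with strictly decreasing dates starts at the root. The expected number of such paths is at most $u^L/L!+Np\,u^{L-1}/(L-1)!$, and likewise in the tree. This tends to zero as $L\to\infty$, so we may compute on the tree.

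Consider a vertex of date $v$. A child of date $v'<v$ sends neurons to it when that child is occupied, meaning initial or visited, and has no children with dates in $(v',v)$. These two conditions are independent. The number of such children is Poisson, and its mean $z(v)$ satisfies
\[
z(v)=\nu e^{-v}+\int_0^v\big(1-e^{-z(v')}\big)e^{-(v-v')}\,\mathrm dv' .
\]
This is the stated differential equation. It follows that
\[
p\,\E M_t\to\int_0^u(1-e^{-z(v)})e^{-(u-v)}\,\mathrm dv=z(u)-\nu e^{-u}.
\]
Finally $z$ decreases to zero and $(1/z)'\to1/2$, so $z(u)\sim2/u$. \qed

\section{Proof of Theorem \ref{th:robust}}\label{app:robust}

1. Here $\omega\ge e^{aL}$ and $\Gamma\ge ce^{dL}\ge1$. Let $V=\varrho^{-1/2}e^{-\zeta\varrho^2}$, with a small constant $\zeta\le1/8$. Then $J\le CpV$. We claim that, for a uniform stimulus and large $n$,
\begin{equation}\label{eq:robust}
\E[V(R^+);B\cup S]\le Cp\,(\Gamma^{-1/2}+\omega^{-1})\,V(R)+pe^{-cn},
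\end{equation}
with constants depending only on $f$ and $\theta$.

On $B$ with $R\le1$, H\"older's inequality and (\ref{eq:E2}) give
\[
\E[V(R^+);B]\le\big(\E[(\sqrt nR^+)^{-3/4};B]\big)^{2/3}J^{1/3}\le Cp\,(\Gamma\varrho)^{-1/2}e^{-c\varrho^2},
\]
which suffices when $\zeta$ is small. On $B$ with $R>1$, (\ref{eq:E1}) bounds the contribution by $CJ\le pe^{-cn}$.

Fix a small $R_*\le1/2$. On $S\cap\{R^+>R_*\}$ we have $V(R^+)\le e^{-cn}$. On $S\cap\{R^+\le R_*\}$ suppose, by symmetry, that the first neuron responds. By Lemma~\ref{lem:neg}, $Z_1\le C/\omega$ and $R\le2R^+\le1$. Hence $q\ge1/2$ and
\[
V(R^+)\le\sqrt2\,V(R)\,e^{2\zeta n(q^+-q)},
\]
where $q^+$ is the second expression in (\ref{eq:pair}). Using $\E e^{v\xi}\le e^{v^2/(2(n-1))}$, we get
\[
\E\big[e^{2\zeta n(q^+-q)}\bigm| y_1\big]\le\exp\big(-\zeta n(1-\cos\delta_1)+4\zeta^2n\sin^2\delta_1\big)\le1 .
\]
Since $\Prob(0<Z_1\le C/\omega)\le Cp/\omega$, this proves (\ref{eq:robust}).

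Under an $A$-regular stream, the conditional probability of no response is at most $1-p/A$, and the left side of (\ref{eq:robust}) grows by a factor of at most $A$. For large $L$ we obtain
\[
\E V(R_{t+1})\le\Big(1-\frac p{2A}\Big)\E V(R_t)+Ape^{-cn}.
\]
Hence $\limsup_t\Prob(B_t)\le A\limsup_t\E J(R_t)\le CA^3pe^{-cn}$. Lemma~\ref{lem:count} gives the claim, with a smaller $c$.

\medskip\noindent
2. Here $\ln\Gamma\le C-dL$, which is negative for large $L$. The function $\psi$ of Lemma~\ref{lem:collapse} is $A$-Lipschitz, so (\ref{eq:dom}) gives $\E\psi(\ln G)\le p\,(A^{-1}\ln\Gamma+CA)$. This is negative for large $L$, and Lemma~\ref{lem:collapse} applies. \qed

\section{Auxiliary results}

For $n\ge4$ the variable $\sqrt n\,\xi$ has a uniformly bounded density and uniformly subgaussian tails, and it converges in law to a standard normal variable. The projection of a uniform $\bx$ onto a plane has a uniform direction, and its independent length exceeds $s$ with probability $(1-s^2)^{(n-2)/2}$. Hence, for all $n\ge3$,
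\begin{equation}\label{eq:J}
J(R)=\frac1\pi\int_{\arcsin(R/2)}^{\pi/2}\Big(1-\frac{\theta^2}{\cos^2u}\Big)_+^{(n-2)/2}\mathrm du,\qquad p=J(0).
\end{equation}

\begin{lemma}\label{lem:caps}
For fixed $\theta$ and large $n$ the following hold.
\begin{enumerate}
\item $p\asymp n^{-1/2}(1-\theta^2)^{n/2}$ and $p-J(R)\asymp p\min\{1,\varrho\}$. Also $J(R)\le Cpe^{-c\varrho^2}$ and $|J'(R)|\le Cp\sqrt n\,e^{-c\varrho^2}$.
\item Given $y>\theta$, the density of $Z$ is at most $Ce^{-cz}$ and converges to the exponential density with mean $(1-\theta^2)/\theta$.
\item Given $B$, each moment of $Z_1+Z_2$ is bounded uniformly in $n$ and $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The integrand in (\ref{eq:J}), divided by its value at zero, is $\big(1-\frac{\theta^2}{1-\theta^2}\tan^2u\big)_+^{(n-2)/2}$. This is at most $e^{-cnu^2}$, is at least $c$ for $u\le n^{-1/2}$, and vanishes for $u\ge\arccos\theta$. All four estimates follow.

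2. The density is proportional to $\big(1-\frac{2\theta z/n+z^2/n^2}{1-\theta^2}\big)_+^{(n-3)/2}$.

3. The density of $(y_1,y_2)$ is proportional to $(1-Q)_+^{(n-4)/2}$, where $Q=(y_1^2+y_2^2-2qy_1y_2)/(1-q^2)$. Consider a ray $(\theta,\theta)+s(v,1-v)$ with $0\le v\le1$. Along it $Q$ is convex in $s$, with initial slope $2\theta/(1+q)\ge\theta$. Given the ray, the density of $s=(Z_1+Z_2)/n$ is therefore $se^{-(n-4)\theta s/2}$ times a nonincreasing function. So $s$ is stochastically dominated by the corresponding gamma variable.
\end{proof}

\begin{lemma}\label{lem:neg}
For large $n$ and a uniform stimulus,
\begin{align}
\E[(R^+)^{-k};B]&\le C(\epsilon R)^{-k}J(R)&&\text{for fixed }k>0,\label{eq:E1}\\
\E[(R^+)^{-k};B]&\le Cp\,(\Gamma R)^{-k}&&\text{for fixed }0<k<1,\text{ if }R\le1\text{ and }\omega\ge c.\label{eq:E2}
\end{align}
On $S$ we have $R^+\ge R/2$. If $R_*$ is small enough, then on $S\cap\{R^+\le R_*\}$ the responding neuron has $Z\le CR_*/\omega$, and so
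\begin{equation}\label{eq:E3}
\Prob(S,\ R^+\le R_*)\le\frac{CpR_*}\omega\,\one_{R\le2R_*}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:one} and~\ref{lem:two}, $R^+\ge c\epsilon R(1+Z_1)^{-\kappa}$. With Lemma~\ref{lem:caps}(3) this gives (\ref{eq:E1}).

For (\ref{eq:E2}) we may, at the cost of a factor $2$, restrict to $y_1\ge y_2>\theta$. There the same two lemmas give $R^+\ge cn\epsilon(1+Z_1)^{-1-\kappa}(y_1-y_2)$. By (\ref{eq:pair}) and the bounded density of $\sqrt n\,\xi$,
\[
\E\big[|y_1-y_2|^{-k}\bigm|y_1\big]\le C(R/\sqrt n)^{-k}(1-y_1^2)^{-k/2}.
\]
Integrate over $y_1>\theta$. The last factor only lowers the exponent in the density of $Z_1$ by $k/2$, so the exponential bound of Lemma~\ref{lem:caps}(2) persists.

The statements about $S$ follow from $R^+\ge\max\{R/2,Y-\theta\}$, from $Y-\theta\ge c\min\{1,\omega Z\}$, and from the bounded density of $Z$.
\end{proof}

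\begin{lemma}\label{lem:count}
Let the stream be $A$-regular, and suppose that $\limsup_t\Prob(B_t)\le\beta$ for every pair of neurons. Then $\liminf_t\E M_t\ge N/(1+AN\beta/p)$.
\end{lemma}

\begin{proof}
Let $H_t$ be the number of neurons that hold a stimulus. Let $Q_t$ be the number of ordered pairs of neurons, equal ones included, that hold the same stimulus. By the Cauchy--Schwarz inequality, $H_t^2\le M_tQ_t$ and hence $(\E H_t)^2\le\E M_t\,\E Q_t$. Clearly $\E H_t\to N$. Two different neurons both hold $\bx_{t-j}$ with probability at most $\Prob(B_{t-j})(1-p/A)^j$. Summing over $j$ gives $\limsup_t\E Q_t\le N+N^2A\beta/p$.
\end{proof}

\end{document}
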